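# Trading Horizon for Trajectories in Strategic MDPs: Sharp Limits of Learning with Weak Algorithmic Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the strategic MDP of Yu, Yang and Fan, a principal uses her own actions as instruments to learn, from one population of agents, a policy for another. Existing guarantees need $K\gtrsim\tau^2$ trajectories, where $\tau$ is the ill-posedness coefficient. We ask whether a long horizon can replace trajectories, and we find the exchange rate for linear strategic MDPs.

Let $N$ be the number of stages per bit of the policy class. At fixed per-stage accuracy, and for $N$ above a constant, the minimax number of trajectories has order
$$\sqrt\tau+\tau^2/\log^3N$$
when agents maximize the announced score minus a private cost. With two or more features and arbitrary responses, it has order $\tau+\tau^2/\log N$. The difference comes from the symmetry of the first-stage matrix, and we prove a single law that is sharp for every size of its antisymmetric part. The upper bound is offline and allows unknown confounded transitions. The lower bound allows adaptive experiments.

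## 1 Introduction

A principal who announces a scoring rule changes the behavior of the people she scores. Their private types drive both their features and their outcomes, so her data are confounded. The rule is independent of the types, however, and can serve as an instrument (Harris et al., 2022).

Yu, Yang and Fan (2022) carried this idea to sequential decisions. In their strategic MDP, a new agent arrives at each of $H$ stages. Their algorithm PLAN turns $K$ trajectories from a source population into a policy for a target population.

Rewards, transitions and populations may all change between stages. PLAN therefore solves a separate instrumental regression at each stage, and its error bound is proportional to $\tau/\sqrt K$. The coefficient $\tau$ is large when agents respond weakly, and the bound is empty when $K\ll\tau^2$. Yet the dataset contains $KH$ interactions, and a principal choosing among a few standing rules needs only their average performance over the stages.

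In this work we ask: *can a long horizon make up for a shortage of trajectories, and at what rate?* The answer depends on something the analysis of PLAN does not use, namely what the agents maximize.

### Main Contributions

Let $\Pi$ be the class of candidate policies and put $N=H/\log_2|\Pi|$. Let $\omega$ bound the antisymmetric part of the first-stage matrices. Score-maximizing agents have $\omega=0$. Define
$$K_0=\sqrt\tau+\omega\tau,\qquad \Lambda(K)=\Big(\frac{\tau^2}{K}\Big)^{1/3}+\omega\tau\log\Big(1+\frac{\tau}{\omega K}\Big),\tag{1}$$
where the last term is zero if $\omega=0$.

First, we give an offline algorithm that reaches any fixed per-stage accuracy once
$$K\gtrsim K_0\qquad\text{and}\qquad \log N\gtrsim1+\Lambda(K).$$

Second, we show that every algorithm fails if $K\ll K_0$ or $1+\log N\ll\Lambda(K)$. At $N=1$ this proves that the $\tau^2$ in the guarantee of PLAN is necessary for competing with unrestricted policies.

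Third, we deduce that score maximization turns a saving of $\log N$ into a saving of $\log^3N$. It also lowers the infinite-horizon requirement from $\tau$ to $\sqrt\tau$. With two or more features, knowing only that agents move toward higher scores on average gives neither improvement.

### 1.1 Related Work

**Strategic MDPs.** Hu et al. (2025) study the online version of the model of Yu et al. (2022). Liao, Ren and Yang (2026) study transfer in confounded MDPs using proxies and instruments. These works estimate each stage accurately. In our regime no single stage can be estimated.

**Weak instruments.** Andrews and Armstrong (2017) give an unbiased estimator for one endogenous regressor with a known first-stage sign and Gaussian errors of known covariance. Work on many weak instruments pools experiments that share a structural function (van der Laan, Kallus and Bibaut, 2025), or targets averages weighted by instrument strength (Yap, 2024). Here the structural function changes at every stage, and the target population dictates the weights. Measuring departures from rationality by the norm of an antisymmetric part follows Aguiar and Serrano (2017).

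**Polynomial approximation.** Pairing unbiased polynomial estimators with moment-matching lower bounds is an established method (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2019). Kong and Valiant (2018) use polynomial approximations of an inverse covariance. The closest causal works are Lee and Weidner (2021) and Zeng et al. (2024), which concern scalar propensities in many small strata without hidden confounding. Beyhum et al. (2026) obtain exponentially small bias for average effects in panels. To our knowledge, the trade-off (1) and its dependence on symmetry are new.

**Acceleration and mixing.** The quantity $K_0$ is also the iteration complexity of accelerated methods for monotone equations (Chen, Lan and Ouyang, 2017; Chen and Wei, 2023). Our solver adapts their idea, and for symmetric matrices it comes from the differential equation of Su, Boyd and Candès (2016). Its statistical cost depends on its growth at complex matrices, which we bound here. Evaluating a mixing process through short windows follows Hu and Wager (2023).

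### 1.2 Notation

Norms are Euclidean or operator norms, and $\mathbb B$ is the unit ball of $\mathbb R^d$. Put $\varphi_m(z)=m\log(1+z/m)$ and $\varphi_0=0$. This function is nondecreasing, concave and subadditive in each of $m$ and $z$, and $\varphi_m(z)\le z$. With $R=\tau^2/K$ we have $\Lambda(K)=R^{1/3}+\varphi_{\omega\tau}(R)$. Constants $C,c$ may change between lines.

### 1.3 Roadmap

Section 2 collects classical tools and §3 defines the problem. The algorithm is in §4, the theorems are in §5, and their consequences are in §6. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Unbiased Estimation of Polynomials

Let $\Psi(z)=\sum_{j\le D}\Psi_j(z,\dots,z)$ be a vector-valued polynomial, with $\Psi_j$ symmetric and $j$-linear. Let $Z_1,\dots,Z_n$ be i.i.d. and square integrable with mean $\mu$, where $n\ge D$. The statistic
$$U_n[\Psi]=\sum_{j\le D}\binom nj^{-1}\sum_{l_1<\dots<l_j}\Psi_j(Z_{l_1},\dots,Z_{l_j})$$
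has mean $\Psi(\mu)$. Substituting $Z_l=\mu+Y_l$ gives its Hoeffding decomposition, whose terms are orthogonal. Hence
$$\mathbb E\|U_n[\Psi]\|^2=\sum_{j\le D}\binom nj^{-1}\mathbb E\Big\|\frac1{j!}\partial^j\Psi(\mu)[Y_1,\dots,Y_j]\Big\|^2.\tag{2}$$

### 2.2 Three Classical Facts

**Fact 1** (Janson, 1997, Ch. 3). For independent standard Gaussian vectors $\eta,\eta'$, let
$$\mathrm{He}_j(v_1,\dots,v_j;\eta)=\mathbb E_{\eta'}\prod_{l\le j}v_l^\top(\eta+\sqrt{-1}\,\eta').$$
These real polynomials are multilinear in the $v_l$ and orthogonal for different $j$. They satisfy $\mathbb E\,\mathrm{He}_j^2\le j!\prod_l\|v_l\|^2$, and
$$\mathcal L(v,\eta):=e^{v^\top\eta-\|v\|^2/2}=\sum_{j\ge0}\mathrm{He}_j(v,\dots,v;\eta)/j!.$$

**Fact 2** (Witsenhausen, 1975). If the pairs $(\xi_l,\xi_l')$ are independent, the maximal correlation between $(\xi_l)_l$ and $(\xi'_l)_l$ is the largest maximal correlation within a pair.

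**Fact 3.** Let $\Delta$ be the error of best uniform approximation of a continuous function $\phi$ on a compact interval by polynomials of degree at most $D$. There are probability measures $\nu_\pm$ on the interval with equal first $D$ moments and $\int\phi\,d(\nu_+-\nu_-)=2\Delta$ (Lepski et al., 1999). For $\phi(t)=1/t$ on $[1,L]$, Chebyshev's formula (Timan, 1963, §2.11) gives
$$\Delta=\frac12\Big(1-\frac1L\Big)\Big(\frac{\sqrt L-1}{\sqrt L+1}\Big)^D.$$

## 3 Problem Setting

### 3.1 Model Formulation

We use the linear model of Yu et al. (2022), with the action as the instrument.

**Definition 3.1 (Linear strategic MDP).** The initial state $s_1\in\mathbb R^{d_1}$ has a known law $\rho_0$. At stage $h$:

- The principal sees $s_h$ and announces a score vector $a_h\in\mathbb B$.
- An agent arrives with a private type $i_h\sim P_h$, independent of the past and of $a_h$. The agent presents features $x_h=X_h(s_h,a_h,i_h)\in\mathbb B$.
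- The principal observes $x_h$ and
$$r_h=\theta_h^\top x_h+f_{1h}(i_h),\qquad s_{h+1}=G_hx_h+f_{2h}(i_h)+\sigma\eta_h.$$

The $\eta_h$ are independent standard Gaussian vectors, and $\sigma\in(0,1]$ is known. The confounders $f_{1h},f_{2h}$ have mean zero. We assume $\|\theta_h\|,\|G_h\|,\|f_{2h}\|\le1$ and $\mathbb Ef_{1h}^2\le4$. Independent reward and observation noise can be included in the type.

No relation is assumed between the parameters of different stages. A type $i$ is *score-maximizing* if
$$X_h(s,a,i)\in\arg\max_{x\in\mathbb B}\{a^\top x-c_h(x;s,i)\}$$
for some cost $c_h$ with values in $\mathbb R\cup\{\infty\}$. The cost need not be convex or smooth.

### 3.2 Offline Data Collection

The data are $K$ independent trajectories from an unknown source population. Actions are independent and uniform on $\mathbb B$. The *first stage* is $A_h=\mathbb E[a_hx_h^\top]$, and
$$\mathbb E[a_hr_h]=A_h\theta_h,\qquad \mathbb E[a_hs_{h+1}^\top]=A_hG_h^\top.\tag{3}$$

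**Assumption 3.2.** For known $\tau\ge1$ and $\omega\in[0,1]$, every $A=A_h$ satisfies
$$(A+A^\top)/2\succeq I/\tau,\qquad \|A-A^\top\|/2\le\omega.$$
We call such a matrix *admissible* if also $\|A\|\le1$, which always holds for $A_h$.

**Lemma 3.3.** If all types are score-maximizing, then $A_h$ is symmetric and positive semidefinite. If the other types have probability at most $\omega$, then $\|A_h-A_h^\top\|/2\le\omega$.

For this instrument, the squared ill-posedness coefficient of Yu et al. is
$$\sup_v\ \mathbb E(v^\top x_h)^2\big/\mathbb E\big[\mathbb E[v^\top x_h\mid a_h]^2\big].$$
The denominator is at least $(d+2)\|A_hv\|^2$, with equality for linear mean responses. Their coefficient is therefore at most our $\tau$. In our hard instances it has order $1/\sigma_{\min}(A_h)$.

### 3.3 Evaluation (Planning)

As in Yu et al., the target population $(P_h,X_h,f_{1h},f_{2h})_h$ is known. It obeys Definition 3.1 and shares $(\theta_h,G_h)_h$ with the source, but is otherwise arbitrary. For a finite class $\Pi$ of at least two Markov policies, let
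$$J(\pi)=\frac1H\sum_{h=1}^H\mathbb E^\pi_{\rm target}[r_h],\qquad \mathrm{SubOpt}(\hat\pi)=\max_{\pi\in\Pi}J(\pi)-J(\hat\pi).$$
Recall that $N=H/\log_2|\Pi|$. A fixed list of rules has $N\asymp H$. Policies that may switch between two rules every $L$ stages have $N=L$.

## 4 The PAIR Algorithm

### 4.1 Why Is Averaging over Stages Hard?

Pooling (3) over the stages estimates $(\sum_hA_h)^{-1}\sum_hA_h\theta_h$. This weights each stage by the responsiveness of its source agents, which is irrelevant to the target.

We must therefore solve each stage separately and then average. Averaging reduces variance but leaves bias. So we need stagewise estimates with almost no bias, and we can afford a variance as large as a small power of $N$.

### 4.2 A Polynomial Solver for the Moment Equations

Let $u=16\tau$. For square matrices $S,W$, define
$$\mathsf Q(S,W)=\sum_{j\ge1}\frac{(-1)^{j-1}u^j}{(j+1)!}\Big(W+\frac Sj\Big)\Big(W+\frac S{j-1}\Big)\cdots\Big(W+\frac S2\Big),\tag{4}$$
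where the product is $I$ for $j=1$. Keep only the terms of degree at most $n_S=\lceil50\sqrt\tau\rceil$ in $S$ and at most $n_W=\lceil150(1+\omega\tau)\rceil$ in $W$. Substituting $S=(B+B^\top)/2$ and $W=(B-B^\top)/2$ gives a polynomial $q(B)$.

For an integer $k\ge1$, set
$$p(B)=I-q(B)B,\qquad \Psi(B,b)=\sum_{i=0}^{k-1}p(B)^iq(B)b.$$
Then $\deg\Psi\le CkK_0$, and
$$\Psi(B,B\theta)=\theta-p(B)^k\theta.\tag{5}$$
We estimate $\theta_h$ by $U_n[\Psi]$, applied to $n$ copies of $(a_hx_h^\top,a_hr_h)$. We estimate each row of $G_h$ in the same way, with a coordinate of $s_{h+1}$ in place of $r_h$.

### 4.3 From Stagewise Estimates to a Policy

Values are nonlinear in $G_h$, so plugging in these estimates would bring the bias back. We use a Hermite expansion with an independent estimate in each argument.

The algorithm, *polynomial averaging of instrumental regressions* (PAIR), takes an accuracy $\epsilon\in(0,1)$. It sets $\ell=\log(e/\epsilon)$ and $k=\lceil C_0\ell\rceil$, where $C_0=C_0(d_1,\sigma)$ is large enough.

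1. Split the trajectories into $k^2+1$ folds of size $n=\lfloor K/(k^2+1)\rfloor$.
2. For each $h$, put $h_0=\max(1,h-k)$. Using a different fold for each estimate, compute $\hat\theta_h$, and $\hat G_t^1,\dots,\hat G_t^k$ for $h_0\le t<h$.
3. Let $\mathbb E_0^\pi$ refer to the known target process with $s_{h_0}\sim\rho_0$, policy $\pi$, and every $G_t$ replaced by zero. Holding the estimates fixed, compute
$$\hat v_h(\pi)=\mathbb E_0^\pi\bigg[\hat\theta_h^\top x_h\prod_{t=h_0}^{h-1}\sum_{j=0}^k\frac1{j!}\mathrm{He}_j\Big(\frac{\hat G_t^1x_t}\sigma,\dots,\frac{\hat G_t^jx_t}\sigma;\eta_t\Big)\bigg].\tag{6}$$
4. Clip $\hat v_h(\pi)$ to $[-T,T]$, where $T=16N^{1/8}/\epsilon$. Let $\hat J(\pi)$ be the average of the clipped values over $h$. Return a maximizer $\hat\pi$ of $\hat J$ over $\Pi$.

## 5 Theoretical Results

### 5.1 Upper Bound on the Suboptimality

**Theorem 5.1.** There is $C=C(d_1,\sigma)$ such that the following holds under Assumption 3.2. If
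$$K\ge C\ell^3K_0\qquad\text{and}\qquad\log N\ge C\ell^6\big(1+\Lambda(K)\big),$$
then PAIR satisfies $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\epsilon$.

The proof applies unchanged to any Markov behavior policy under which Assumption 3.2 holds.

### 5.2 A Matching Lower Bound

**Theorem 5.2.** Let $d\ge2$, or let $d=1$ and $\omega=0$. There is $c=c(d)>0$ with the following property. Let $N\ge1$ be an integer dividing $H$, and suppose that
$$K\le cK_0\qquad\text{or}\qquad1+\log N\le c\,\Lambda(K).$$
Then there are a target population and a class $\Pi$ with $\log_2|\Pi|=H/N$ such that every algorithm has $\mathbb E\,\mathrm{SubOpt}\ge1/60$ on some model satisfying Assumption 3.2.

This holds even if the algorithm knows the transitions, chooses its source actions adaptively, and returns a policy outside $\Pi$. When $\omega=0$, all agents in the hard models are score-maximizing.

At fixed accuracy, the two theorems determine up to constants both the least useful number of trajectories and the logarithm of the horizon needed above it.

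## 6 Applications

Fix $d,d_1,\sigma$ and $\epsilon<1/60$. Constants in this section may depend on them, and $N$ is an integer above such a constant. For a class of models, let $K^*$ be the least $K\ge1$ for which expected suboptimality $\epsilon$ is achievable for all targets and all $(H,\Pi)$ with $H/\log_2|\Pi|=N$.

### 6.1 Score-Maximizing Agents

**Corollary 6.1.** For score-maximizing agents with $\sigma_{\min}(A_h)\ge1/\tau$,
$$K^*\asymp\sqrt\tau+\frac{\tau^2}{\log^3N}.$$

The upper bound covers the agents of strategic regression, with bounded private baselines and private effort matrices. The lower bound uses nonquadratic costs.

### 6.2 Agents with Arbitrary Private Rewards

**Corollary 6.2.** Let $d\ge2$. For arbitrary responses with $\sigma_{\min}(A_h)\ge1/\tau$,
$$K^*\asymp\tau+\frac{\tau^2}{\log N}.$$
The order is the same if we also assume $(A_h+A_h^\top)/2\succeq I/\tau$.

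### 6.3 Nearly Score-Maximizing Populations

By Lemma 3.3, a small fraction of arbitrary agents gives a small $\omega$. The cubic saving survives until $\omega\tau$ is close to $\log N$.

**Corollary 6.3.** Let $d\ge2$ and impose Assumption 3.2. Then
$$K^*\asymp\begin{cases}\sqrt\tau+\omega\tau+\tau^2/\log^3N&\text{if }\omega\tau\le c\log N/\log\log N,\\ \tau^2/\log N&\text{if }\omega\tau\ge\log N.\end{cases}$$

## 7 Conclusion

A long horizon can replace trajectories in a strategic MDP, at the rate given by (1). That rate depends on how far the agents are from maximizing a score.

Our bounds are sharp in $\tau,\omega,K$ and $\log N$ at fixed accuracy and dimensions. We have not optimized the dependence on $\epsilon$, and we make no claim of computational efficiency. The trade-off for nonparametric rewards remains open.

## A Proof of Lemma 3.3

Fix $s$ and a score-maximizing type $i$. The function $\Phi(a)=\sup_{x\in\mathbb B}\{a^\top x-c_h(x;s,i)\}$ is convex and $1$-Lipschitz, and $X_h(s,a,i)=\nabla\Phi(a)$ for almost every $a\in\mathbb B$. For smooth $\Phi$, integration by parts gives
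$$\int_{\mathbb B}a\,\nabla\Phi(a)^\top da=\frac12\int_{\mathbb B}(1-\|a\|^2)\nabla^2\Phi(a)\,da.$$
The left side is thus symmetric and positive semidefinite. By mollification and dominated convergence, this also holds without smoothness. Now average over $(s_h,i_h)$, which is independent of $a_h$. The remaining types contribute a matrix of norm at most their probability. ∎

## B Proof of Theorem 5.1

Write $m=1+\omega\tau$ and $\chi(z)=1+\sqrt z+\varphi_m(z)$. We use four lemmas, proved in §§B.1–B.4.

**Lemma B.1.** If $A$ is admissible, then $\|p(A)\|\le1/2$. For every complex matrix $E$ with $\|E\|\le\rho\le1$,
$$\|p(A+E)\|+\|q(A+E)\|/\tau\le e^{C\chi(\tau\rho)}.$$

**Lemma B.2.** Let $(a,x,y)$ satisfy $\|a\|,\|x\|\le1$ and $\mathbb Ey^2\le9$. Suppose $A=\mathbb E[ax^\top]$ is admissible and $\mathbb E[ay]=A\theta$ with $\|\theta\|\le1$. Let $\hat\theta=U_n[\Psi]$ be computed from $n\ge CkK_0$ independent copies of $(ax^\top,ay)$. Then
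$$\mathbb E\hat\theta=\theta-p(A)^k\theta,\qquad \mathbb E\|\hat\theta\|^2\le V:=e^{Ck^2(1+\Lambda(n))}.$$

**Lemma B.3.** Under the hypotheses of Theorem 5.1, for all $h$ and $\pi\in\Pi$,
$$\big|\mathbb E\hat v_h(\pi)-\mathbb E^\pi_{\rm target}[r_h]\big|\le\epsilon/8,\qquad \mathbb E\hat v_h(\pi)^2\le N^{1/8}.$$

**Lemma B.4.** For each $h$, let $\xi_h\in[-1,1]$ be a mean-zero function of the data from stages $\max(1,h-k),\dots,h$. For $0<z\le1$,
$$\mathbb P\Big(\Big|\frac1H\sum_h\xi_h\Big|>z\Big)\le2\exp\Big(-\frac{z^2H}{12(2k+1)}\Big).$$

*Proof of Theorem 5.1.* Clipping changes $\mathbb E\hat v_h(\pi)$ by at most $N^{1/8}/T=\epsilon/16$. Hence $|\mathbb E\hat J(\pi)-J(\pi)|\le3\epsilon/16$.

Apply Lemma B.4 to the centered clipped values divided by $2T$, with $z=\epsilon/(32T)$. A union bound gives
$$\mathbb P\Big(\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|>\epsilon/4\Big)\le2|\Pi|\exp\Big(-\frac{\epsilon^4N^{3/4}\log_2|\Pi|}{Ck}\Big).$$
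This is at most $\epsilon/4$ because $\log N\ge C\ell$. Outside this event $\mathrm{SubOpt}(\hat\pi)\le\epsilon/2$, and the suboptimality is always at most $2$. ∎

The proofs of Lemmas B.3 and B.4 share one observation. There is $\kappa=\kappa(d_1,\sigma)\in(0,1)$ such that every law $\mathcal N(v,\sigma^2I)$ with $\|v\|\le2$ dominates $\kappa$ times the uniform law on the unit ball. Under any Markov policy and either population, each $k$-step state kernel therefore has the form
$$(1-\beta)\nu(\cdot)+\beta Q(s,\cdot),\qquad\beta=(1-\kappa)^k\le\epsilon/32.\tag{7}$$
Here $Q$ is a Markov kernel and the probability measure $\nu$ does not depend on $s$.

### B.1 Proof of Lemma B.1

*Step 1: an energy estimate.* Put $\mathsf P=I-\mathsf Q\cdot(S+W)$. Consider
$$w'(t)=b-S\bar w(t)-Ww(t),\qquad\bar w(t)=\frac1t\int_0^tw.$$
If $w(0)=0$, this has the entire solution $\sum_{j\ge1}w_jt^j$ with $w_1=b$ and $jw_j=-(W+S/j)w_{j-1}$ for $j\ge2$. Thus $\bar w(u)=\mathsf Qb$. Subtracting $w(0)$ gives, in general,
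$$\bar w(u)=\mathsf Pw(0)+\mathsf Qb.$$

Let $S$ be within $\rho_1$ of a Hermitian matrix $S_0\succeq0$, and let $W$ be within $\rho_2$ of a skew-Hermitian matrix. Put $S_1=S_0+\rho_1I$ and $\mathcal E=\|w\|^2+t\,\bar w^*S_1\bar w$. Since $t\bar w'=w-\bar w$,
$$\mathcal E'=2\,\mathrm{Re}\,w^*\big(b+(S_1-S)\bar w-Ww\big)-\bar w^*S_1\bar w.$$
We have $\|S_1-S\|\le2\rho_1$ and $2\sqrt{t\rho_1}\,\|w\|\|\bar w\|\le\mathcal E$. Therefore
$$\mathcal E'\le2\|b\|\sqrt{\mathcal E}+2\big(\sqrt{\rho_1/t}+\rho_2\big)\mathcal E.$$
Grönwall's inequality gives $\sqrt{\mathcal E(t)}\le(\|w(0)\|+t\|b\|)e^{2\sqrt{t\rho_1}+t\rho_2}$. As $\bar w$ is an average of $w$,
$$\max\{\|\mathsf P\|,\|\mathsf Q\|/u\}\le e^{2\sqrt{u\rho_1}+u\rho_2}.\tag{8}$$

If $S,W$ are the symmetric and antisymmetric parts of $A$, take $\rho_1=\rho_2=0$ and $b=0$. Then $u\|\bar w(u)\|^2/\tau\le\mathcal E(u)\le\|w(0)\|^2$, so
$$\|\mathsf P\|\le1/4.\tag{9}$$

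*Step 2: truncation in $W$.* Let $\mathsf P_l,\mathsf Q_l$ be the parts of degree $l$ in $W$. Define $\tilde{\mathsf Q}=\sum_{l\le n_W}\mathsf Q_l$. Comparing degrees,
$$\tilde{\mathsf P}:=I-\tilde{\mathsf Q}\cdot(S+W)=\sum_{l\le n_W}\mathsf P_l-\mathsf Q_{n_W}W.$$
Let $W$ be the antisymmetric part of $A+E$, and let $S$ be any matrix as in Step 1. Put $Z=1+\tau\rho/m$ and $\Gamma=e^{2\sqrt{u\rho_1}}$. Then $u\|W\|\le16mZ$.

Apply (8) to $(S,\zeta W)$ on the circle $|\zeta|=4/Z$, comparing $\zeta W$ with zero. Cauchy's estimate gives
$$\max\{\|\mathsf P_l\|,\|\mathsf Q_l\|/u\}\le\Gamma e^{64m}(Z/4)^l.$$

If $Z\le2$, summing the tails gives
$$\max\{\|\tilde{\mathsf P}-\mathsf P\|,\|\tilde{\mathsf Q}-\mathsf Q\|/u\}\le\Gamma e^{64m}2^{-n_W}(1+32m)\le\Gamma/8.\tag{10}$$
In this case we also use (8) with $\rho_2=\rho$, noting that $e^{u\rho}=e^{16m(Z-1)}\le Z^{32m}$.

If $Z>2$, the retained terms sum to at most $\Gamma e^{64m}Z^{n_W}(n_W+1+16mZ)\le\Gamma Z^{Cm}$. In both cases,
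$$\max\{\|\tilde{\mathsf P}\|,\|\tilde{\mathsf Q}\|/u\}\le2\Gamma Z^{Cm}.\tag{11}$$

*Step 3: truncation in $S$.* Now let $S$ be the symmetric part of $A+E$, so that $\|S\|\le2$. Apply (11) to $(\zeta S,W)$ on $|\zeta|=2$, with $S_0=0$ and $\rho_1=4$. Cauchy's estimate gives
$$\|q(A+E)-\tilde{\mathsf Q}\|\le2ue^{4\sqrt u}\,2^{-n_S}Z^{Cm}\le Z^{Cm}/16.$$
Hence $\|p(A+E)-\tilde{\mathsf P}\|\le Z^{Cm}/8$.

Combine these bounds with (11) at $\rho_1=\rho$. Since $m\log Z=\varphi_m(\tau\rho)$, the second claim follows. At $\rho=0$ we have $Z=\Gamma=1$, and (9) and (10) give $\|p(A)\|\le\frac14+\frac18+\frac18$. ∎

### B.2 Proof of Lemma B.2

The mean follows from (5). Give pairs the norm $\|(E,g)\|=\max(\|E\|,\|g\|)$, and put $\mu=(A,A\theta)$. The centered samples satisfy $\|Y_l\|\le2+|y_l|$, so $\mathbb E\|Y_l\|^2\le25$.

For a complex pair of norm at most $\rho\le1$, put $B=A+E$. Then
$$\Psi(\mu+(E,g))=\theta-p(B)^k\theta+\sum_{i<k}p(B)^iq(B)(g-E\theta).$$
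By Lemma B.1 and $\tau\rho\le\chi(\tau\rho)^2$, this has norm at most $e^{Ck\chi(\tau\rho)}$.

The derivative $\partial^j\Psi(\mu)[Y_1,\dots,Y_j]$ is the coefficient of $\zeta_1\cdots\zeta_j$ in $\Psi(\mu+\sum_l\zeta_lY_l)$. Use Cauchy's estimate on $|\zeta_l|=\rho/(j\|Y_l\|)$, together with $j^j/j!\le e^j$. We obtain
$$\Big\|\frac1{j!}\partial^j\Psi(\mu)[Y_1,\dots,Y_j]\Big\|\le e^{Ck\chi(\tau\rho)}(e/\rho)^j\prod_{l\le j}\|Y_l\|.$$
Choose $\rho=10e\sqrt{j/n}$. This is at most $1$ for $j\le\deg\Psi$, because $n\ge CkK_0$. With $R_n=\tau^2/n$ and $\binom nj^{-1}\le(j/n)^j$, equation (2) gives
$$\mathbb E\|\hat\theta\|^2\le\sum_{j\ge0}4^{-j}\exp\Big\{Ck\Big(1+(jR_n)^{1/4}+\varphi_m\big(\sqrt{jR_n}\big)\Big)\Big\}.$$

Young's inequality gives $Ck(jR_n)^{1/4}\le j/4+C'k^{4/3}R_n^{1/3}$. Also $\sqrt{jR_n}\le j/(4Ck)+CkR_n$, so
$$Ck\,\varphi_m\big(\sqrt{jR_n}\big)\le j/4+C^2k^2\varphi_m(R_n).$$
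Finally, $\varphi_m(R_n)\le\varphi_{\omega\tau}(R_n)+\log(1+R_n)\le3\Lambda(n)$, and $\sum_j4^{-j}e^{j/2}<2$. ∎

### B.3 Proof of Lemma B.3

Since $K\ge C\ell^3K_0$, we have $n\ge C'kK_0$. By (3), Lemma B.2 applies to $\theta_h$ and to each row of each $G_t$.

*Second moment.* By Fact 1, the $t$-th factor in (6) has conditional $L^2(\eta_t)$ norm at most
$$M_t=\Big(\sum_{j\le k}\frac1{j!\,\sigma^{2j}}\prod_{l\le j}\|\hat G_t^l\|^2\Big)^{1/2}.$$
Integrating backward in $t$ gives $|\hat v_h(\pi)|\le\|\hat\theta_h\|\prod_tM_t$. The folds are independent, so
$$\mathbb E\hat v_h(\pi)^2\le V\big(e^{1/\sigma^2}(d_1V)^k\big)^k.$$
Concavity gives $\Lambda(n)\le(K/n)\Lambda(K)\le2(k^2+1)\Lambda(K)$. The second moment is therefore at most $\exp\{Ck^6(1+\Lambda(K))\}\le N^{1/8}$.

*Bias.* Let $v_h$ be the mean reward at stage $h$ of the true target process, restarted from $\rho_0$ at stage $h_0$. By (7), it is within $2\beta\le\epsilon/16$ of $\mathbb E^\pi_{\rm target}[r_h]$. A Gaussian change of measure gives
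$$v_h=\mathbb E_0^\pi\Big[\theta_h^\top x_h\prod_{t=h_0}^{h-1}\mathcal L(G_tx_t/\sigma,\eta_t)\Big].$$

Formula (6) is affine in each of its independent estimates. Thus $\mathbb E\hat v_h(\pi)$ is the same expression as $v_h$, with two changes. The parameters are replaced by the means of their estimates, and $\mathcal L$ is cut at Hermite degree $k$.

By Lemmas B.1 and B.2, each parameter moves by at most $2^{-k}$. The map $v\mapsto\mathcal L(v,\cdot)$ is Lipschitz into $L^2$ on $\|v\|\le2/\sigma$. The cut is an orthogonal projection, with squared error at most $\sum_{j>k}\|v\|^{2j}/j!\le4^{-k}e^{4\|v\|^2}$. Each factor therefore changes by at most $C2^{-k}$ in conditional $L^1$.

Each exact factor has conditional $L^1$ norm at most $1$. Expanding the product and integrating backward,
$$|\mathbb E\hat v_h(\pi)-v_h|\le(1+C2^{-k})^{k+1}-1\le\epsilon/16.\qquad∎$$

### B.4 Proof of Lemma B.4

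This is a Hoeffding bound for Markov chains. We prove it directly because the chain is not stationary.

Let $s,s'$ be states $k$ steps apart on one trajectory. If $\mathbb Ef(s')=0$, then (7) gives
$$\mathrm{Var}\big(\mathbb E[f(s')\mid s]\big)\le\beta^2\,\mathbb E[Q(f^2)(s)]\le\beta\,\mathbb Ef(s')^2.$$
Their maximal correlation is thus at most $\sqrt\beta\le1/4$. By Fact 2, the same holds for the joint states of all $K$ trajectories.

Fix a residue class $h_1<\dots<h_L$ modulo $2k+1$, and let $|t|\le1/2$. Let $\mathcal F_j$ contain the data through stage $h_j$, including the states $s_{h_j+1}$, and let $\mathcal F_0$ be trivial. Define
$$F_j=\mathbb E\Big[\exp\Big(t\sum_{l>j}\xi_{h_l}\Big)\,\Big|\,\mathcal F_j\Big],$$
with mean $\mu_j$ and standard deviation $\delta_j$. For $j\ge1$, the variable $F_j$ depends only on the states $s_{h_j+1}$, and $F_{j-1}=\mathbb E[e^{t\xi_{h_j}}F_j\mid\mathcal F_{j-1}]$.

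Consecutive windows are separated by $k$ transitions. Also $|e^{t\xi_h}-1|\le2|t|$ and $\mathbb Ee^{t\xi_h}\le1+t^2$. Therefore
$$\mu_{j-1}\le(1+t^2)\mu_j+2|t|\delta_j,\qquad\delta_{j-1}\le\tfrac14(2|t|\mu_j+2\delta_j).$$
It follows that $\mu_{j-1}+4|t|\delta_{j-1}\le(1+3t^2)(\mu_j+4|t|\delta_j)$. As $F_L=1$, we get $\mu_0\le e^{3t^2L}$.

Hölder's inequality over the residue classes gives
$$\mathbb E\exp\Big(\frac t{2k+1}\sum_h\xi_h\Big)\le\exp\Big(\frac{3t^2H}{2k+1}\Big).$$
Apply Markov's inequality with $t=\pm z/6$. ∎

## C Proof of Theorem 5.2

Constants here depend only on $d$. Set $G_h=0$ and $f_{2h}=0$, so that the states carry no information. Target agents present $x=a$. Divide the horizon into blocks of length $N$, and let $\Pi$ consist of the policies that play a constant action $\pm e_1$ on each block.

Put $\lambda=(d+2)/\tau$ and $R=\tau^2/K$. Fix a small constant $c_1\le1$. For an integer $D\ge1$, we use one of two families, in which the first $d_0$ features are active.

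| Family | $d_0$ | Response matrix $M_y$ | Range of $y$ | Allowed if |
|---|---|---|---|---|
| 1 | 1 | $\lambda+y$ | $[0,b]$, $b=\lambda D^2$ | $D\le c_1\sqrt\tau$ |
| 2 | 2 | $\lambda I+y(e_2e_1^\top-e_1e_2^\top)$ | $[-b,b]$, $b=\lambda D$ | $D\le c_1\omega\tau$ |

Let $\vartheta(y)=\lambda M_y^{-\top}e_1$, padded with zeros. Its norm is at most $1$. Its first coordinate $\phi(y)$ is $\lambda/(\lambda+y)$ in Family 1 and $\lambda^2/(\lambda^2+y^2)$ in Family 2.

Let $\psi_0$ be the uniform density on the cube $(-d^{-1/2},d^{-1/2})^{d_0+1}$. Let $\psi$ be a smooth even density with compact support in this cube. For a sign $\varsigma$ and $a\in\mathbb R^{d_0}$ with $\|a\|\le2$, define
$$p_{y,\varsigma,a}(x,r)=\psi_0-(M_ya)^\top\nabla_x\psi-\varsigma\lambda a_1\,\partial_r\psi.\tag{12}$$
Since $\lambda\le b\le(d+2)c_1$, this is a density between $\psi_0/2$ and $3\psi_0/2$ when $c_1$ is small.

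**Lemma C.1.** For each $(y,\varsigma)$, there is a population satisfying Definition 3.1 and Assumption 3.2, with $\theta=\varsigma\vartheta(y)$, whose active features and reward have density (12). The other features are independent of these, and their law does not depend on $(y,\varsigma)$. In Family 1 the agents are score-maximizing.

Let $\mathbb P_{y,\varsigma}$ be the joint law of $d_0K$ independent draws, with $K$ from each density $p_{y,\varsigma,2e_j}$, $j\le d_0$.

**Lemma C.2.** There is a constant $C_1$ such that $\mathrm{TV}(\mathbb P_{y,+},\mathbb P_{y,-})\le C_1R^{-1/2}$ and the following holds. Put $\gamma=C_1D^3/R$ in Family 1 and $\gamma=C_1D/R$ in Family 2. If $\nu_\pm$ are probability measures on the range of $y$ with equal first $D$ moments, then
$$\delta:=\max_\varsigma\mathrm{TV}\Big(\int\mathbb P_{y,\varsigma}\,d\nu_+,\int\mathbb P_{y,\varsigma}\,d\nu_-\Big)$$
is zero when $D\ge2K$, and is at most $\gamma^{D/2}$ when $\gamma\le1/2$.

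*Proof of Theorem 5.2.*

*Step 1: removing adaptivity.* The density (12) is affine in $a$, and negating $a$ negates the sample in law. The active part of every action is a convex combination of the points $\pm2e_j$. An algorithm given one draw from $\mathbb P_{y_h,\varsigma_h}$ at each stage can therefore simulate any adaptive experiment with $K$ trajectories. We may assume these draws are its data.

*Step 2: the prior.* We apply Fact 3 to $\phi$. In Family 1, substitute $t=1+y/\lambda$. In Family 2, a best approximation may be taken even, and we substitute $t=1+y^2/\lambda^2$. In both cases, $\Delta$ is at least the degree-$D$ error for $1/t$ on $[1,1+D^2]$. Since
$$\frac{\sqrt{1+D^2}+1}{\sqrt{1+D^2}-1}=e^{2\operatorname{arsinh}(1/D)}\le e^{2/D},$$
we have $\Delta\ge e^{-2}/4>1/30$. Let $\nu_\pm$ be the measures from Fact 3.

Give each block an independent uniform sign $v$. At each of its stages, independently draw a uniform sign $\varsigma_h$ and then $y_h\sim\nu_{v\varsigma_h}$. The policy that plays $ve_1$ on each block has expected value $\Delta$. Hence $\mathbb E\max_\Pi J\ge1/30$.

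*Step 3: the value of the output.* For any output policy, $J(\hat\pi)=H^{-1}\sum_h\varsigma_h\bar a_h^\top\vartheta(y_h)$, where $\bar a_h\in\mathbb B$ is its mean action at stage $h$.

Given $y_h$, the sign $\varsigma_h$ is uniform. Compare the conditional laws of the data for its two values:

- Stage $h$ contributes total variation at most $C_1R^{-1/2}$.
- The rest of the block is conditionally independent of stage $h$. For either sign, its law is a mixture of its laws given $v=1$ and $v=-1$, which are within $N\delta$ of each other.
- Other blocks contribute nothing.

Thus $\mathbb EJ(\hat\pi)\le C_1R^{-1/2}+N\delta$.

We have $K_0\le2\tau$ and $\Lambda(K)\le R^{1/3}+R$. For small $c$, either hypothesis therefore makes $R$ larger than any prescribed constant. In particular, $C_1R^{-1/2}\le1/120$. It remains to arrange $N\delta\le1/120$.

*Step 4: the choice of $D$.* If $K\le c_1K_0/4$, then $D=2K$ is allowed in one of the families, and $\delta=0$.

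Now suppose $K>c_1K_0/4$ and $L:=1+\log N\le c\Lambda(K)$. It suffices to find an allowed $D$ with $\gamma\le1/2$ and $D\log(1/\gamma)\ge10L$.

If $L\le2cR^{1/3}$, use Family 1 with $D=\lceil10L\rceil\le22cR^{1/3}$. Here $R^{1/3}\le(4/c_1)^{1/3}\sqrt\tau$. For small $c$, this $D$ is allowed and $\gamma\le1/e$.

Otherwise $\varphi_{\omega\tau}(R)\ge L/(2c)>R^{1/3}$, which requires $\omega>0$. Put $c_2=\min\{c_1,1/(2C_1)\}$. Since $R$ is large, the inequality $\varphi_{\omega\tau}(R)>R^{1/3}$ forces $\omega\tau\ge1/c_2$. Use Family 2 with $D=\lfloor c_2\min(\omega\tau,R)\rfloor\ge1$. Then $1/\gamma\ge2\max\{1,R/(\omega\tau)\}$. Treating $\omega\tau\le R$ and $\omega\tau>R$ separately gives
$$D\log(1/\gamma)\ge\frac{c_2}3\varphi_{\omega\tau}(R)\ge\frac{c_2L}{6c}\ge10L$$
for small $c$.

The Bayes suboptimality is therefore at least $1/30-1/60=1/60$. ∎

### C.1 Proof of Lemma C.1

Write $x,a,\theta$ for the active coordinates. Since $\theta^\top M_ya=\varsigma\lambda a_1$, the perturbation in (12) is a derivative of $\psi$ along a direction that keeps $g=r-\theta^\top x$ constant. Integration by parts shows that the law of $g$ does not depend on $a$. It has mean zero, and $|g|\le2$.

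Let the type contain $g$ and an independent random seed, and set $f_1=g$. The agent uses the seed to draw $x$ from its conditional law given $g$ under (12). This produces the required joint law. Any such response is a best response for a suitable private reward.

For the inactive coordinates, let $x_j=\zeta_j+\lambda a_j$. The baselines $\zeta_j$ are part of the type, independent and uniform on $[-d^{-1/2}/2,d^{-1/2}/2]$. These coordinates maximize the score against a quadratic cost.

The active features have mean $M_ya$, and $\mathbb E[a_ha_h^\top]=I/(d+2)$. Hence $A=\mathrm{diag}(M_y^\top,\lambda I)/(d+2)$. Its symmetric part is at least $I/\tau$. Its antisymmetric part is zero in Family 1 and has norm at most $D/\tau\le\omega$ in Family 2.

In Family 1, the conditional distribution function of $x$ given $g$ is proportional to
$$\int_{-\infty}^x\psi_0(x',\theta x'+g)\,dx'-(\lambda+y)\,a\,\psi(x,\theta x+g),$$
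with a normalizer that does not depend on $a$. It is nonincreasing in $a$. Let the seed select a quantile, so that each agent's response $x(a)$ is nondecreasing.

Then $\Phi(a)=\int_0^ax(a')\,da'$ is convex, and $x(a)$ maximizes $ax-c(x)$ for $c(x)=\sup_{|a'|\le1}\{a'x-\Phi(a')\}$. Adding the costs of all coordinates shows that the agent is score-maximizing. ∎

### C.2 Proof of Lemma C.2

Changing $\varsigma$ changes (12) by $O(\lambda)$, and the densities are bounded below on the cube. The Kullback–Leibler divergence per draw is thus $O(\lambda^2)$. Pinsker's inequality gives the first claim.

For the second, fix $\varsigma$ and put $n=d_0K\le2K$. Since (12) is affine in $y$,
$$\frac{d\mathbb P_{y,\varsigma}}{d\mathbb P_{0,\varsigma}}=\prod_{l=1}^n(1+yV_l).$$
Under $\mathbb P_{0,\varsigma}$, the $V_l$ are independent, have mean zero, and satisfy $|V_l|\le C$. The coefficients of different powers $y^j$ are orthogonal, and their squared norms are at most $\binom njC^{2j}$.

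Powers up to $D$ cancel between the two mixtures. Therefore
$$\delta^2\le\sum_{D<j\le n}\binom nj(Cb)^{2j}\le\sum_{D<j\le n}\Big(\frac{2eKC^2b^2}D\Big)^j\le\sum_{D<j\le n}\gamma^j.$$
The sum is empty if $D\ge2K$, and it is at most $\gamma^D$ if $\gamma\le1/2$. ∎

## D Proof of the Results in §6

*Corollary 6.1.* By Lemma 3.3, Assumption 3.2 holds with $\omega=0$. Then $K_0=\sqrt\tau$ and $\Lambda=R^{1/3}$. Apply the two theorems.

*Corollary 6.2.* For the lower bound, take $\omega=1$. Theorem 5.2 first forces $K\gtrsim\tau$. Then $R\lesssim\tau$, so $\Lambda\gtrsim R$, and the theorem forces $R\lesssim\log N$.

For the upper bound, replace the system $A\theta=b$ by
$$\tilde A\binom\theta0=\binom0b,\qquad\tilde A=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},$$
and transform each sample in the same way. This preserves norms. The symmetric part of $\tilde A$ is zero.

Appendix B uses strict positivity of the symmetric part only for (9). That bound still holds, because $\mathsf P(0,\tilde A)=(u\tilde A)^{-1}(I-e^{-u\tilde A})$ has norm at most $2\tau/u=1/8$. So the conclusion of Theorem 5.1 holds with $\omega=1$, where $K_0\le2\tau$ and $\Lambda\le1+2R$.

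*Corollary 6.3.* In the first case, the lower bound follows from $\Lambda\ge R^{1/3}$. If $R\le c^3\log^3N$, monotonicity of $\varphi$ gives $\varphi_{\omega\tau}(R)\le4c\log N$. Theorem 5.1 then gives the upper bound for small $c$.

In the second case, $K_0\le2\tau\le2\tau^2/\log N$ and $\Lambda\le1+2R$ give the upper bound. If $R\ge C\log N$, then $\Lambda\ge\log(1+C)\log N$. Theorem 5.2 gives the lower bound for large $C$. ∎
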